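\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{booktabs,enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\Adv}{\mathcal A}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Quadratic Growth and Stored Feedback:\\ A Short Proof of the Backward Error Recursion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Backward Bellman-gradient refinement improves a feedback policy one date at a time through a Newton step, a noisy cost comparison and a regression. \citet{huh2026} showed that, up to numerical and storage terms, the stored policy's error is quadratic in the baseline error and in the errors stored at later dates. That proof establishes strong convexity of the rollout objective, locates its minimizer, and maintains both properties by induction on prescribed radii. All three steps can be omitted. The rollout objective is the optimal advantage plus a Lipschitz term, and one difference of squares then controls the comparison. The resulting proof gives the full recursion with smaller explicit constants. It needs no Hessian-discrepancy bound and no smallness of future errors, and the only remaining radius check concerns the baseline. The same proof works in a weighted $C^1$ policy norm; a two-decision example shows that the supremum norm is insufficient.
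\end{abstract}

\section{Introduction}
A controller built backward in time chooses each action against a future that is already imperfect. Its accuracy depends on how much of that imperfection reaches the current decision. In the Bellman-gradient (BG) construction of \citet{huh2026}, a baseline action $u^0$ is corrected at each of finitely many states, and the results are fitted into a policy:
\begin{equation}
u^0\xrightarrow{\ \text{Newton}\ }p\xrightarrow{\ \text{comparison}\ }y\in\{u^0,p\}\xrightarrow{\ \text{storage}\ }\bar\pi_t .
\end{equation}
The first two operations use the rollout objective $q$, the expected cost of the current action when the stored policies act afterward. The main result of that paper, Theorem~5.3, shows that later policy errors enter the error of $\bar\pi_t$ only through their squares.

The delicate operation is the comparison. It may discard an accurate proposal, and one must then show that the baseline was accurate already. The original argument measures both actions from a minimizer of $q$. For this purpose it compares the Hessian of $q$ with that of the optimal action value, transfers strong convexity, proves that the minimizer is interior, and bounds its distance from the optimal action. These steps require small future errors, which a separate induction supplies.

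We measure both actions from the optimal action instead. Place that action at the origin. The optimal advantage lies between $\mu\norm u^2$ and $\mu\kappa^2\norm u^2$, and it differs from $q$ by a $\gamma$-Lipschitz function, with $\gamma$ quadratic in the future errors. For a comparison with error at most $\tau$, factoring a difference of squares gives
\begin{equation}
\norm y\le\kappa\norm p+\gamma/\mu+\sqrt{\tau/\mu}.
\label{eq:key}
\end{equation}
This inequality replaces all the steps just listed. Two short calculations remain, the bounds on $\gamma$ and on $\norm p$. They are the same as in the original proof and are given in full.

Section~\ref{sec:model} describes the construction, Section~\ref{sec:guarantees} contains the theorem and its entire proof, and Section~\ref{sec:examples} tests its limits. The Technical Appendix verifies two hypotheses in concrete settings; the proof does not depend on it.

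\section{Related work and positioning}
\paragraph{Policy improvement and stored feedback.}
The algorithm, the weighted norms and the recursion are due to \citet{huh2026}, whose proof is the only earlier one known to us. Quadratic convergence of policy improvement is classical in linear-quadratic control \citep{kleinman1968,hewer1971} and in discounted dynamic programming \citep{puterman1979,santos2004}. Writing a value gap as a sum of advantages is the performance-difference identity of \citet{kakade2002}. The error decomposition for an inexact Newton step is also standard; see \citet{dembo1982} and, with derivative errors, the proof of Lemma~4.6 in \citet{bellavia2022}.

\paragraph{Growth conditions and perturbed minimizers.}
Balancing quadratic growth against the Lipschitz constant of a perturbation is an established device. It places an $\varepsilon$-minimizer of the perturbed objective within $\gamma/\mu+\sqrt{\varepsilon/\mu}$ of the unperturbed minimizers \citep[Section~4.4.1]{bonnans2000}. Inequality~\eqref{eq:key} adapts that argument to a comparison with an arbitrary proposal. \citet[Proposition~3.1]{wang2026} use a similar balance for greedy actions of an estimated action value. Huh's Proposition~5.6 also avoids convexity of $q$, but it takes a stationarity residual as input, whereas a rejection supplies only a cost inequality. Our contribution is to use the growth argument at the acceptance step, which removes the local convexity analysis from the recursion.

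\section{Control model and policy correction}\label{sec:model}
The notation largely follows \citet{huh2026}. The state there is an information state of a fitted belief model; only its Markov transition matters here.

\subsection{Dynamics and action values}
Let $s_{t+1}=\mathcal T_t(s_t,u_t,\omega_{t+1})$ for $0\le t<T$, with Euclidean states and actions and independent noises whose laws depend on neither. The objective is the expected sum of stage costs $\ell_t$ and a terminal cost $\Phi$. Write $\pi^\star,V^\star$ for an optimal policy and its value, and $\bar\pi,\bar V$ for the stored policy, as deployed, and its value. Define
\[
\mathsf K_tf(s,u)=\E f(\mathcal T_t(s,u,\omega)),\qquad
\mathsf P_tf(s)=\mathsf K_tf(s,\bar\pi_t(s)),
\]
and the action values
\begin{equation}
Q_t^\star=\E\ell_t+\mathsf K_tV_{t+1}^\star,\qquad
\bar Q_t=\E\ell_t+\mathsf K_t\bar V_{t+1}.
\label{eq:Q}
\end{equation}
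Thus $V_t^\star(s)=Q_t^\star(s,\pi_t^\star(s))$, $\bar V_t(s)=\bar Q_t(s,\bar\pi_t(s))$ and $V_T^\star=\bar V_T=\Phi$.

\subsection{Correction, acceptance and storage}
Dates are processed from $T-1$ down to $0$, starting from a baseline policy $\pi^0$. At each node $s_i$ of date $t$, $1\le i\le N$, put $q=\bar Q_t(s_i,\cdot)$ and $u^0=\pi_t^0(s_i)$. The method computes a gradient estimate $\widehat g$, a symmetric matrix $\widehat B\succeq\widehat m_tI$ with $\widehat m_t>0$, a step $d$, a safeguarded proposal $p$ and an estimated cost difference $\widehat\Delta$. Their errors are bounded over the nodes by
\begin{equation}
\begin{gathered}
\norm{\widehat B-q''(u^0)}\le\delta_{H,t},\qquad
\norm{\widehat g-q'(u^0)}\le\delta_{g,t},\qquad
\norm{\widehat Bd+\widehat g}\le\delta_{{\rm lin},t},\\
\norm{p-(u^0+d)}\le\eta_{{\rm node},t},\qquad
|\widehat\Delta-(q(p)-q(u^0))|\le\tau_t.
\end{gathered}
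\label{eq:errors}
\end{equation}
The label is $y_i=p$ if $\widehat\Delta<0$, and $y_i=u^0$ otherwise. A regression and a deployment transform turn the labels into $\bar\pi_t$. Every statement below concerns a fixed realization of this construction.

\section{Guarantees}\label{sec:guarantees}
We first prove the recursion and then compare it with the original statement.

\subsection{Backward accuracy of stored policies}
Fix $k\in\{1,2\}$; the original theorem has $k=2$. For a weight $v\ge1$, let
\[
\norm f_{k,v}=\sum_{n=0}^k\frac1{n!}\sup_s\frac{\norm{D^nf(s)}}{v(s)},
\]
with induced multilinear norms on the derivatives. Leibniz' rule bounds $\norm{D^n(fg)}/n!$ by $\sum_{i+j=n}\norm{D^if}\norm{D^jg}/(i!\,j!)$, so
\begin{equation}
\norm{fg}_{k,vw}\le\norm f_{k,v}\norm g_{k,w}.
\label{eq:product}
\end{equation}
The stored and baseline errors are
\[
h_t=\bar\pi_t-\pi_t^\star,\qquad E_t=\norm{h_t}_{k,v_t},\qquad
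\epsilon_t^0=\max_i\norm{\pi_t^0(s_i)-\pi_t^\star(s_i)}.
\]

\paragraph{Assumptions.}
The smoothness conventions are those of the original theorem. The policies $\bar\pi_t,\pi_t^\star$ are $C^k$, the function $Q_t^\star$ is $C^2$ in the action, and derivatives pass under expectations, including averages over $\alpha\in[0,1]$. The optimum is interior, so $Q_{t,u}^\star(s,\pi_t^\star(s))=0$. A \emph{node ball} is the closed ball of radius $r_{B,t}$ about $\pi_t^\star(s_i)$. At each date we assume the following, with finite constants.
\begin{enumerate}[label=(A\arabic*),leftmargin=3em,itemsep=2pt]
\item The weights $v_t,\chi_t\ge1$ and $w_t$ satisfy $w_t\ge\chi_tv_t^2$. For $\alpha\in[0,1]$, the matrix function $H_{t,\alpha}=Q_{t,uu}^\star(\cdot,\pi_t^\star+\alpha h_t)$ has $\norm{H_{t,\alpha}}_{k,\chi_t}\le L_t^\star$.
\item For every $C^k$ function $f$ of finite norm, and for $u$ in the ball of node $s_i$,
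\[
\norm{\mathsf P_tf}_{k,w_t}\le C_t^{\rm tr}\norm f_{k,w_{t+1}},\qquad
\norm{\nabla_u\mathsf K_tf(s_i,u)}\le\Gamma_{g,t}\norm f_{k,w_{t+1}}.
\]
\item On each node ball, $0\prec2\mu_tI\preceq Q_{t,uu}^\star(s_i,\cdot)\preceq L_{*,t}I$, and $q''$ is $L_{h,t}$-Lipschitz.
\item Storage obeys $E_t\le s_t^{\rm reg}\max_i\norm{y_i-\pi_t^\star(s_i)}+F_t^{\rm reg}+\eta_{{\rm dep},t}$.
\end{enumerate}
Put $\kappa_t=\sqrt{L_{*,t}/(2\mu_t)}\ge1$ and $c_{tj}=\tfrac12L_j^\star\prod_{l=t+1}^{j-1}C_l^{\rm tr}$ for $t<j<T$.

\begin{theorem}[Stored-policy error recursion]\label{thm:main}
Assume \eqref{eq:errors} and \textup{(A1)--(A4)}. At every date with $\epsilon_t^0\le r_{B,t}$,
\begin{equation}
\begin{aligned}
E_t\le{}&A_t^{\rm N}(\epsilon_t^0)^2+\sum_{j>t}B_{tj}^{\rm tail}E_j^2+F_t^{\rm reg}+\eta_{{\rm dep},t}\\
&+C_t^{\rm err}\bigl(\delta_{H,t}\epsilon_t^0+\delta_{g,t}+\delta_{{\rm lin},t}+\eta_{{\rm node},t}+\sqrt{\tau_t}\bigr),
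\end{aligned}
\label{eq:main}
\end{equation}
where
\begin{equation}
\begin{gathered}
A_t^{\rm N}=\frac{s_t^{\rm reg}\kappa_tL_{h,t}}{2\widehat m_t},\qquad
B_{tj}^{\rm tail}=s_t^{\rm reg}\Gamma_{g,t}\Bigl(\frac{\kappa_t}{\widehat m_t}+\frac1{\mu_t}\Bigr)c_{tj},\\
C_t^{\rm err}=s_t^{\rm reg}\max\Bigl\{\frac{\kappa_t}{\widehat m_t},\ \kappa_t,\ \frac1{\sqrt{\mu_t}}\Bigr\}.
\end{gathered}
\label{eq:constants}
\end{equation}
\end{theorem}

\begin{proof}
\emph{Continuation.} Let $\Adv_j=Q_j^\star-V_j^\star$ and $G_j=\bar V_j-V_j^\star$. Subtraction in \eqref{eq:Q} and Taylor's formula at the stationary point $\pi_j^\star(s)$ give
\begin{align}
\bar Q_j(s,u)-V_j^\star(s)&=\Adv_j(s,u)+\mathsf K_jG_{j+1}(s,u),\label{eq:split}\\
\Adv_j(s,\pi_j^\star(s)+x)&=\int_0^1(1-\alpha)\,x^\top Q_{j,uu}^\star(s,\pi_j^\star(s)+\alpha x)\,x\,d\alpha.\label{eq:taylor}
\end{align}
At $u=\bar\pi_j(s)$ these say that $G_j=\int_0^1(1-\alpha)h_j^\top H_{j,\alpha}h_j\,d\alpha+\mathsf P_jG_{j+1}$. By \eqref{eq:product}, (A1) and (A2),
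\begin{equation}
\norm{G_j}_{k,w_j}\le\tfrac12L_j^\star E_j^2+C_j^{\rm tr}\norm{G_{j+1}}_{k,w_{j+1}}.
\label{eq:gap}
\end{equation}
Since $G_T=0$, it follows that $\norm{G_{t+1}}_{k,w_{t+1}}\le\mathcal R_t:=\sum_{j>t}c_{tj}E_j^2$.

Fix a node of date $t$, drop the indices, and translate actions so that $\pi_t^\star(s_i)=0$. Put $a=\Adv_t(s_i,\cdot)$ and $\gamma=\Gamma_g\mathcal R_t$. Apply (A3) to \eqref{eq:taylor} and (A2) to \eqref{eq:split}. On the node ball this yields
\begin{equation}
\mu\norm u^2\le a(u)\le\mu\kappa^2\norm u^2,\qquad \norm{q'(u)-a'(u)}\le\gamma.
\label{eq:growth}
\end{equation}
In particular, $q-a$ is $\gamma$-Lipschitz there, and $\norm{q'(0)}\le\gamma$ because $a'(0)=0$.

\emph{Correction.} In the identity
\begin{align*}
\widehat B(u^0+d)={}&\bigl[q'(0)-q'(u^0)+q''(u^0)u^0\bigr]-q'(0)\\
&+(\widehat B-q''(u^0))u^0+(q'(u^0)-\widehat g)+(\widehat Bd+\widehat g),
\end{align*}
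the bracket is a Taylor remainder for $q'$ inside the ball, so its norm is at most $L_h(\epsilon^0)^2/2$. Hence \eqref{eq:errors} and $\widehat B\succeq\widehat mI$ give
\begin{equation}
\norm p\le b_P:=\frac{L_h(\epsilon^0)^2/2+\gamma+\delta_H\epsilon^0+\delta_g+\delta_{\rm lin}}{\widehat m}+\eta_{\rm node}.
\label{eq:newton}
\end{equation}

\emph{Acceptance.} We prove \eqref{eq:key}, and may suppose that $\norm y>\kappa\norm p$. Then $y\ne p$, so the proposal was rejected: $y=u^0$ and $q(y)-q(p)\le\tau$. Also $\norm p<\norm y\le r_B$, so \eqref{eq:growth} applies to both points:
\[
\mu\bigl(\norm y^2-\kappa^2\norm p^2\bigr)\le a(y)-a(p)\le\tau+\gamma\norm{y-p}\le\tau+\gamma\bigl(\norm y+\kappa\norm p\bigr).
\]
Factoring the difference of squares gives
\[
\bigl(\norm y-\kappa\norm p-\gamma/\mu\bigr)\bigl(\norm y+\kappa\norm p\bigr)\le\tau/\mu.
\]
The first factor does not exceed the second, so it is at most $\sqrt{\tau/\mu}$. This is \eqref{eq:key}.

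\emph{Storage.} Every label therefore has error at most $\kappa b_P+\gamma/\mu+\sqrt{\tau/\mu}$. With $\gamma=\Gamma_g\sum_{j>t}c_{tj}E_j^2$, assumption (A4) turns this into \eqref{eq:main}.
\end{proof}

The second-order regime of \citet[Corollary~5.4]{huh2026} follows at once.

\begin{corollary}[Second-order accuracy]
Let the hypotheses of Theorem~\ref{thm:main} hold at all dates for a family of constructions indexed by $\epsilon\to0$, with fixed weights and uniform constants. Suppose that $\epsilon_t^0$ and $\delta_{H,t}$ are $O(\epsilon)$, and that $\delta_{g,t}$, $\delta_{{\rm lin},t}$, $\eta_{{\rm node},t}$, $\sqrt{\tau_t}$, $F_t^{\rm reg}$ and $\eta_{{\rm dep},t}$ are $O(\epsilon^2)$. Then $E_t=O(\epsilon^2)$ for all $t$, and $0\le\bar V_0(s)-V_0^\star(s)=O(\epsilon^4)$ for each fixed $s$.
\end{corollary}
\begin{proof}
The recursion reads $E_t\le O(\epsilon^2)+\sum_{j>t}B_{tj}^{\rm tail}E_j^2$, with an empty sum at $t=T-1$. Descending through the dates proves the first claim, and \eqref{eq:gap} then gives $\norm{G_0}_{k,w_0}=O(\epsilon^4)$.
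\end{proof}

\subsection{Recovery of the original statement}
\paragraph{Hypotheses.}
For $k=2$, conditions \eqref{eq:errors} and (A1)--(A4) are hypotheses of Theorem~5.3 in \citet{huh2026}. There (A1) and (A2) are imposed over a policy class containing $\bar\pi$. That theorem further assumes a bound $\Gamma_{H,t}\norm f_{2,w_{t+1}}$ on the action Hessian of $\mathsf K_tf$. In addition to $\epsilon_t^0\le r_{B,t}$, it requires
\begin{equation}
\Gamma_{H,t}\mathcal R_t\le\mu_t,\qquad
\Gamma_{g,t}\mathcal R_t<\mu_tr_{B,t},\qquad
b_{P,t}\le r_{B,t},
\label{eq:oldchecks}
\end{equation}
which are verified backward using prescribed error radii $\overline E_t$. None of these additional conditions was used above. Table~\ref{tab:steps} lists the corresponding steps.

\begin{table}[htbp]
\centering\small
\caption{Ingredients of the two proofs.}\label{tab:steps}
\smallskip
\begin{tabular}{lcc}
\toprule
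Step & \citet{huh2026} & Theorem~\ref{thm:main}\\
\midrule
Quadratic bound on the value gap & yes & yes\\
Newton error identity & yes & yes\\
Hessian discrepancy and strong convexity of $q$ & yes & no\\
Interiority of a minimizer of $q$ & yes & no\\
Distance from that minimizer to the optimal action & yes & no\\
Check that the proposal stays in the ball & yes & no\\
Induction on prescribed radii & yes & no\\
Center of the acceptance estimate & minimizer of $q$ & optimal action\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Constants.}
Let $\widetilde\kappa_t=\sqrt{(L_{*,t}+\Gamma_{H,t}\mathcal R_t)/\mu_t}\ge\sqrt2\,\kappa_t$. The constants in Appendix~C.3 of that paper result from \eqref{eq:constants} on replacing $\kappa_t$, $1/\mu_t$ and $1/\sqrt{\mu_t}$ by $\widetilde\kappa_t$, $(\widetilde\kappa_t+1)/\mu_t$ and $\sqrt{2/\mu_t}$. Each is thus at least $\sqrt2$ times its counterpart here. Theorem~\ref{thm:main} therefore contains the original theorem, including its explicit constants.

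The original radii can also serve to certify membership in a policy class. This use is preserved. At date $t$ our proof needs (A1) and the bound on $\mathsf P_j$ only for $j>t$, and its label bound is no larger than the original one. Radii that pass the original test consequently still satisfy $E_t\le\overline E_t$.

\section{Examples}\label{sec:examples}
The examples are exact calculations. The first concerns the acceptance inequality, and the second the assumptions on the stored tail.

\subsection{Sharpness of the acceptance inequality}
No coefficient in \eqref{eq:key} can be lowered using only \eqref{eq:growth} and the comparison rule. In each case below, take a ball containing $u^0$ and let $\widehat\Delta=0$. The proposal is then rejected and \eqref{eq:key} is an equality.
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item $q=a=\mu(u_1^2+\kappa^2u_2^2)$, $u^0=(\kappa,0)$, $p=(0,1)$ and $\gamma=\tau=0$.
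\item $a=\mu u^2$, $q=a-\gamma u$, $u^0=\gamma/\mu$, $p=0$ and $\tau=0$.
\item $q=a=\mu u^2$, $u^0=\sqrt{\tau/\mu}$, $p=0$ and $\gamma=0$.
\end{enumerate}

\subsection{An oscillating stored tail}
Take $T=2$, scalar dynamics $s_{t+1}=s_t+u_t$, costs $\ell_t=u^2/2$ and $\Phi=0$, and unit weights. Then $\pi^\star=0$ and $Q_t^\star=u^2/2$. Suppose that storage at the last date returns $\bar\pi_1(s)=c\sin(s/\lambda+\pi/4)$ with $c,\lambda>0$, and charge this error to $F_1^{\rm reg}$. At date zero use the single node $s=0$, the baseline $u^0=0$ and exact computations, and store the label as a constant function. The hypotheses of Theorem~\ref{thm:main} hold for every radius, with
\[
q(u)=\frac{u^2}2+\frac{c^2}4\Bigl(1+\sin\frac{2u}\lambda\Bigr),\qquad
q''(0)=1,\qquad L_h=\frac{2c^2}{\lambda^3},\qquad p=-\frac{c^2}{2\lambda}.
\]

\paragraph{Nonconvex rollout objectives are covered.}
If $c>\lambda$, then $q''(\pi\lambda/4)=1-c^2/\lambda^2<0$. On the ball of radius $\lambda$, the objective $q$ is not convex and the first check in \eqref{eq:oldchecks} fails. Theorem~\ref{thm:main} still applies.

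\paragraph{The supremum norm is insufficient.}
Let $c=\lambda^{3/2}$ with $\lambda\le1$, so that $L_h=2$. The proposal $p=-\lambda^2/2$ is accepted, since
\[
q(p)-q(0)=\lambda^4/8-(\lambda^3\sin\lambda)/4<0.
\]
Hence $\sup|h_0|=\lambda^2/2$, while $(\sup|h_1|)^2=\lambda^3$ and all other error terms at date zero vanish. The model and the constants $\mu,L_*,L_h,\widehat m,s^{\rm reg}$ stay fixed as $\lambda\to0$. They therefore cannot yield \eqref{eq:main} with policy errors measured in the supremum norm.

\section{Discussion and conclusion}
Beyond the smoothness needed for a Newton step, the stored future affects the current label through one number: the Lipschitz constant of its contribution to the rollout objective. Stationarity makes that number quadratic in later policy errors. Growth of the optimal advantage converts it into an action error, whether the proposal is accepted or rejected. No minimizer of the rollout objective has to be located.

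\paragraph{Scope.}
The continuation and Newton calculations are inherited; the simplification lies in the acceptance analysis and in the conditions it made necessary. The baseline must still lie in the node balls, and $q''$ must still be Lipschitz there, even for $k=1$. Its constant $L_{h,t}$ may grow with the derivatives of the stored tail. As in the original theorem, stable storage is a hypothesis, and the conclusion concerns the fitted model over a finite horizon. Nothing is claimed about model mismatch or hard caps that destroy differentiability.

\appendix
\bigskip
\noindent{\Large\bfseries Technical Appendix}\par\medskip
\noindent For completeness, this appendix derives (A2) and (A4) in the concrete settings of \citet[Appendix~C]{huh2026}. The calculations follow that source, with the order $k$ left free.

\section{Moment conditions for the transition}
Put $X=\mathcal T_t(s,\bar\pi_t(s),\omega)$ and $w=w_{t+1}$. Suppose that
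\[
\E\,w(X)\le M_0w_t(s),\qquad \E[w(X)\norm{D_sX}]\le M_1w_t(s).
\]
For $k=2$, suppose also that
\[
\E[w(X)\norm{D_sX}^2]\le M_2w_t(s),\qquad \E[w(X)\norm{D_s^2X}]\le M_3w_t(s).
\]
Write $f_n=\sup\norm{D^nf}/w$. By the chain rule, the derivatives of $\mathsf P_tf=\E f(X)$ of orders $0$, $1$ and $2$ are bounded by $w_t$ times $M_0f_0$, $M_1f_1$ and $M_2f_2+M_3f_1$, respectively. The first part of (A2) follows with
\[
C_t^{\rm tr}=\max\{M_0,M_1\}\quad(k=1),\qquad
C_t^{\rm tr}=\max\{M_0,\,M_1+M_3/2,\,M_2\}\quad(k=2).
\]
One differentiation in $u$ gives the second part with $\Gamma_{g,t}=\sup\E[w(\mathcal T_t)\norm{D_u\mathcal T_t}]$, provided this supremum over the nodes and their balls is finite.

\section{Polynomial--kernel storage}
Treat actions as row vectors, and let $Y,Y^0,Y^\star$ stack the labels, baseline actions and optimal actions at the nodes. Let $z(s)$ and $\psi(s)$ be polynomial and kernel feature columns of finite norm, with node matrices $Z$ and $\Psi\succeq0$. For penalties $\Lambda\succeq0$ and $\lambda_K>0$, assume that $M=Z^\top Z+\Lambda$ is invertible. Put $W_Y=M^{-1}Z^\top Y$ and $R=(\Psi+\lambda_KI)^{-1}$. With $\mathcal C_r$ the rowwise projection onto the ball of radius $r$, the fitted map and its uncapped version are
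\begin{align*}
f_Y&=z^\top W_Y+\psi^\top R\{Y-Y^0-\mathcal C_r(ZW_Y-Y^0)\},\\
\mathsf SY&=z^\top W_Y+\psi^\top R(Y-ZW_Y)=:\varrho^\top Y.
\end{align*}
All function norms in this section are $\norm\cdot_{k,v_t}$. Let the rounding and deployment errors satisfy $\norm{\bar\pi_t-f_Y}\le\eta_{\rm arith}+\eta_{{\rm dep},t}$. The operator $\mathsf S$ is linear, with $\norm{\mathsf SY}\le\norm\varrho\norm Y_F$. The decomposition
\[
h_t=\mathsf S(Y-Y^\star)+(\mathsf SY^\star-\pi_t^\star)+(f_Y-\mathsf SY)+(\bar\pi_t-f_Y)
\]
therefore proves (A4) with
\[
s_t^{\rm reg}=\sqrt N\norm\varrho,\qquad
F_t^{\rm reg}=\norm{\mathsf SY^\star-\pi_t^\star}+\norm{f_Y-\mathsf SY}+\eta_{\rm arith}.
\]

To separate approximation error from ridge bias, take any $g=z^\top W+\psi^\top C$. Its node values $Y^g=ZW+\Psi C$ satisfy $W_{Y^g}=W+U$, where $U=M^{-1}(Z^\top\Psi C-\Lambda W)$. Since $R\Psi=I-\lambda_KR$,
\[
\mathsf SY^g-g=(z^\top-\psi^\top RZ)U-\lambda_K\psi^\top RC.
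\]
Moreover, $\norm{Y^g-Y^\star}_F\le\sqrt N\nu\norm{g-\pi_t^\star}$ with $\nu^2=N^{-1}\sum_iv_t(s_i)^2$. Consequently,
\[
\norm{\mathsf SY^\star-\pi_t^\star}\le(1+s_t^{\rm reg}\nu)\norm{g-\pi_t^\star}
+\norm{z^\top-\psi^\top RZ}\norm U_F+\lambda_K\norm{\psi^\top R}\norm C_F.
\]
For $k=2$ this recovers the storage bound (C.8) of \citet{huh2026}.

\end{document}
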